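# ON THE DIMENSION OF SETS ON WHICH A SMOOTH MONOTONE MAPPING IS CYCLICALLY MONOTONE

Claude

*Autonomous unpublished manuscript*

**Let $T$ be a $C^1$ mapping of an open subset of $\mathbb R^n$ into $\mathbb R^n$ whose derivative has positive definite symmetric part. We determine, up to absolute constant factors, the infimum of the Hausdorff codimensions of the sets on which $T$ agrees with the subdifferential of a convex function. It is of order $\max\{\Theta,\sqrt\Theta\}$, where $\Theta$ is the infimum of the sum of the rotation angles of the derivative. The constants do not depend on $n$. For a rotation of the plane we also find the order at which the extremal dimension tends to $1$ as the angle increases to $\pi/2$.**

A mapping $T$ with values in $\mathbb R^n$ is *cyclically monotone on* a set $S\subset\mathbb R^n$ if

$$\sum_{i=0}^{N-1}\langle x_i-x_{i+1},Tx_i\rangle\ge 0\qquad\text{for all }x_0,x_1,\dots,x_N=x_0\text{ in }S .$$

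Rockafellar [12, Theorems A and B] proved that the maximal cyclically monotone operators are the subdifferentials of the lower semicontinuous proper convex functions, and that they are maximal monotone. Thus $T$ is cyclically monotone on $S$ exactly when $Tx\in\partial f(x)$ throughout $S$ for one such function $f$. Moreover, a monotone operator which is not a subdifferential never contains one. It is natural to ask how large a piece of one it can contain. Put

$$d(T)=\sup\{\dim S\mid T\text{ is cyclically monotone on }S\},$$

where $\dim$ is Hausdorff dimension.

Call a matrix $A$ *positive* if $P=(A+A^t)/2$ is positive definite. The nonzero eigenvalues of the skew matrix $P^{-1/2}(A-P)P^{-1/2}$ can then be written as $\pm i\tan\theta_1,\dots,\pm i\tan\theta_m$, with $0<\theta_j<\pi/2$. We call the $\theta_j$ the *angles* of $A$ and set

$$\Theta(A)=\theta_1+\dots+\theta_m .$$

This is a continuous function of $A$ which vanishes exactly when $A$ is symmetric. For $0<\theta<\pi/2$, the plane rotation $R_\theta$ has the single angle $\theta$.

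Our results are the following.

THEOREM A. *Let $\Omega\subset\mathbb R^n$ be nonempty and open, and let $T:\Omega\to\mathbb R^n$ be a $C^1$ mapping such that $T'(x)$ is positive for every $x$. Let $\Theta=\inf_x\Theta(T'(x))$. Then*

$$\tfrac19\max\{\Theta,\sqrt\Theta\}\ \le\ n-d(T)\ \le\ C\max\{\Theta,\sqrt\Theta\},$$

*where $C$ is an absolute constant.*

THEOREM B. *There is an absolute constant $C$ such that, for $0<\theta<\pi/2$, the rotation $R_\theta$ of the plane satisfies*

$$1+\tfrac1{32}\left(\tfrac\pi2-\theta\right)^2\ \le\ d(R_\theta)\ \le\ 1+C\left(\tfrac\pi2-\theta\right)^2 .$$

In particular $1<d(R_\theta)<2$, and $2-d(R_\theta)$ is of order $\sqrt\theta$. For multiplication by $e^{i\theta}$ in $\mathbb C^m$, a product of the best plane sets gives codimension of order $m\sqrt\theta$. Theorem A shows that the true order is $\max\{m\theta,\sqrt{m\theta}\}$, which is far smaller when $m$ is large and $\theta$ is small.

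The closest earlier work known to us concerns sets on which a gradient coincides with a prescribed field of nonzero curl. Alberti [1] showed that for $C^1$ functions such a set can have positive measure. Balogh [3] studied the linear field associated with the Heisenberg group and showed that for $C^{1,1}$ functions the dimension can be arbitrarily close to the full one; see [5] for general distributions. Proposition 1 below puts our problem in this $C^{1,1}$ setting, so the qualitative existence of large sets at small angles is to be credited to [3]. What is new here, to our knowledge, is the rate, with matching bounds which are uniform in $n$ and in the distribution of the angles. The consequence for Balogh's problem is stated at the end.

Several devices are borrowed. Cutting space by random translates of a level set of a density follows Kindler, O'Donnell, Rao and Wigderson [6] and Alon and Klartag [2]. Keeping only the points which avoid the cuts at every scale is an idea of Mendel and Naor [8]. Self-similar sets are lifted by means of enclosed areas in [4].

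**2. Preliminary results.** Lebesgue measure is denoted by $|\cdot|$, as is the Euclidean norm. We identify $\mathbb R^n$ with $\mathbb C^m\times\mathbb R^{n-2m}$. Let $J$ be multiplication by $i$ on the first factor and zero on the second, and put $\omega(x,y)=\langle Jx,y\rangle$.

If $G$ is invertible, a matrix $A$ is cyclically monotone on $S$ if and only if $G^tAG$ is cyclically monotone on $G^{-1}S$. By the normal form of skew matrices, a positive matrix with angles $\theta_j$ can be brought in this way to either of the forms

$$R_{\theta_1}\oplus\dots\oplus R_{\theta_m}\oplus I, \tag{2.1}$$

$$P+J,\qquad P=(\cot\theta_1)I\oplus\dots\oplus(\cot\theta_m)I\oplus I . \tag{2.2}$$

For the form (2.2) write $\|h\|^2=\langle Ph,h\rangle$. The sum over a cycle is then

$$\tfrac12\sum\|x_{i+1}-x_i\|^2-\sum\omega(x_i,x_{i+1}). \tag{2.3}$$

Hence $P+J$ is cyclically monotone on $S$ if there is a function $z:S\to\mathbb R$ with

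$$|z(y)-z(x)-\omega(x,y)|\le\tfrac12\|y-x\|^2,\qquad x,y\in S. \tag{2.4}$$

The first two propositions bound the dimension from above.

PROPOSITION 1. *Suppose that the matrix $A$ in* (2.1) *is cyclically monotone on $S$. Let $B$ be multiplication by $ik_j$ on the $j$th complex coordinate, where $k_j=\tan(\theta_j/2)$, and zero on $\mathbb R^{n-2m}$. Then there is a function $u$ on $\mathbb R^n$ with $1$-Lipschitz gradient such that $\nabla u(w)=Bw$ for all $w\in(I+A)S$.*

*Proof.* By Zorn's lemma and [12, Theorem B], there is a lower semicontinuous proper convex function $f$ with $Ax\in\partial f(x)$ on $S$. By Moreau [10], every $w$ has a unique decomposition $w=x+x^*$ with $x^*\in\partial f(x)$, and the function $e(w)=\min_y\{f(y)+\frac12|w-y|^2\}$ has gradient $x^*$ at $w$.

Put $u(w)=2e(w)-\frac12|w|^2$, so that $\nabla u(x+x^*)=x^*-x$. Monotonicity of $\partial f$ says precisely that this mapping is $1$-Lipschitz. On $(I+A)S$ it agrees with $(A-I)(A+I)^{-1}=B$. ∎

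PROPOSITION 2. *Let $B$ be as in Proposition 1, with $m\ge1$, and put $\kappa=\sum k_j$ and $k=\max k_j<1$. If $u$ has $1$-Lipschitz gradient and $Z=\{x\mid\nabla u(x)=Bx\}$, then*

$$n-\dim Z\ \ge\ \max\Big\{\frac{2\kappa}{1+k},\ \frac{\sqrt\kappa}{3\sqrt\pi}\Big\}. \tag{2.5}$$

*Proof.* We may suppose $Z\neq\emptyset$. Fix a nonempty bounded subset of $Z$, and let $Z_r$ be its open $r$-neighborhood. It is enough to show, for each of the two numbers $a$ on the right of (2.5), that $|Z_r|=O(r^a)$ as $r\downarrow0$. Put $v(x)=\nabla u(x)-Bx$. This field is $(1+k)$-Lipschitz and vanishes on $Z$.

The field $Jv$ has constant divergence $2\kappa$, because $J$ is skew and the Hessian of $u$ is symmetric. Its flow at time $t$ therefore multiplies volumes by $e^{2\kappa t}$. (One may mollify $u$, apply Liouville's formula, and pass to the limit.) The flow fixes each point of $Z$ and is $e^{(1+k)t}$-Lipschitz for $t\geq 0$. So it maps $Z_r$ into $Z_1$ when $r=e^{-(1+k)t}$, and

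$$|Z_r|\le r^{2\kappa/(1+k)}|Z_1| .$$

For the second exponent we integrate $v$ around random circles. Let $\rho=|v|$, fix $s>0$, and put $\psi=(s^2-\rho^2)_+$. Then $\psi$ is Lipschitz, and

$$|\nabla\psi|\le4\rho\,1_{\{\rho<s\}}\quad\text{almost everywhere.} \tag{2.6}$$

Define $L>0$ by $2\pi\kappa L^2=s^2$. Let $g=(g_1,\dots,g_m,0)$, where the $g_j$ are independent and uniformly distributed on the circle of radius $L$ in $\mathbb C$. Let $\gamma(t)=(e^{it}-1)g$ for $0\le t\le2\pi$. Then $|\gamma(t)|\le2L\sqrt m$, and for every vector $p$,

$$\mathbb E|\langle p,\gamma'(t)\rangle|\le\big(\mathbb E\langle p,\gamma'(t)\rangle^2\big)^{1/2}\le L|p|/\sqrt2 . \tag{2.7}$$

A gradient has no circulation, so for all $x$ and $g$,

$$\int_0^{2\pi}\langle v(x+\gamma(t)),\gamma'(t)\rangle\,dt=-2\pi\kappa L^2=-s^2 .$$

It follows that

$$\psi(x)\le\int_0^{2\pi}\Big(\big|\langle(v1_{\{\rho<s\}})(x+\gamma),\gamma'\rangle\big|+\tfrac12\Big|\frac{d}{dt}\psi(x+\gamma)\Big|\Big)dt. \tag{2.8}$$

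Indeed, if the circle $x+\gamma$ stays in $\{\rho<s\}$, the first term contributes at least $s^2\ge\psi(x)$. If it does not, then $\psi$ vanishes somewhere on this circle through $x$, and its variation around the circle is at least $2\psi(x)$.

Multiply (2.8) by $w(x)=e^{-|x|}$ and integrate in $x$. For each $g$, the chain rule applies to the last term for almost all $(x,t)$. Use $w(x)\le e^{2L\sqrt m}w(x+\gamma(t))$, change the variable to $x+\gamma(t)$, and then take expectations. By (2.6) and (2.7),

$$\int\psi w\ \le\ e^{2L\sqrt m}\cdot2\pi\cdot\frac{3L}{\sqrt2}\int_{\{\rho<s\}}\rho w\ =\ \frac{s\,e^{bs}}{a}\int_{\{\rho<s\}}\rho w, \tag{2.9}$$

where $a=\sqrt\kappa/(3\sqrt\pi)$ and $b>0$ does not depend on $s$.

The function $M(s)=\int(s-\rho)_+w$ is positive and Lipschitz for $s>0$. For almost every $s$, the last integral in (2.9) equals $sM'(s)-M(s)$. Since $\psi\ge s(s-\rho)_+$, we obtain

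$$\frac{M'(s)}{M(s)}\ge\frac{1+ae^{-bs}}{s}\ge\frac{1+a}{s}-ab .$$

Integration from $s$ to $1$ gives $M(s)=O(s^{1+a})$ as $s\downarrow0$. Finally, $\rho\le2r$ on $Z_r$, so $M(4r)\ge2r|Z_r|\inf_{Z_1}w$ for $r\le1$. Hence $|Z_r|=O(r^a)$. ∎

The next proposition shows that the square root in (2.5) is of the right order in every dimension.

PROPOSITION 3. *Let $n=2m\geq 2$, and suppose that*

$$\varepsilon=\Big(2\sum_{j=1}^m\tan\theta_j\Big)^{1/2}\le\frac1{66}.$$

*Then the matrix* (2.2) *is cyclically monotone on a compact set of dimension at least $n-66\varepsilon$.*

*Proof.* The norm dual to $\|\cdot\|$ is given by $\|y\|_*^2=\sum\tan\theta_j\,|y_j|^2$. It is invariant under $J$, and

$$|\omega(y,h)|\le\|y\|_*\|h\|,\qquad\|h\|_*\le\varepsilon^2\|h\| . \tag{2.10}$$

Let $D=\{h\mid\|h\|<6\}$. We first find a nonempty bounded open set $K$ such that

$$\|y\|_*<2\varepsilon\ \text{ for }y\in K,\qquad|K+D|\le e^{24\varepsilon}|K| . \tag{2.11}$$

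Let $G$ be the standard Gaussian density on $\mathbb R^n$, and put

$$\varphi(y)=G(y)\,(2-\|y\|_*/\varepsilon)_+,\qquad\varphi^+(y)=\sup_{h\in D}\varphi(y-h).$$

Since $\int\|y\|_*^2G(y)\,dy=\varepsilon^2$, we have $\int\varphi\ge1$. For $h\in D$,

$$G(y-h)\le G(y)e^{6\|y\|_*},\qquad(2-\|y-h\|_*/\varepsilon)_+\le(2+6\varepsilon-\|y\|_*/\varepsilon)_+ .$$

The last expression vanishes unless $\|y\|_*<3\varepsilon$. Consequently $\varphi^+\le e^{18\varepsilon}(\varphi+6\varepsilon G)$, and $\int\varphi^+\le e^{24\varepsilon}\int\varphi$. Now $\{\varphi^+>\lambda\}=\{\varphi>\lambda\}+D$. Integrating the measures of these level sets over $0<\lambda<\max\varphi$, we see that some $K=\{\varphi>\lambda\}$ satisfies (2.11).

Next we construct finite families of compact sets of positive measure, called the pieces of generation $\nu=0,1,2,\dots$. Write $\sigma=2^{-\nu}$. A piece $F$ of generation $\nu$ will carry a point $c_F$ and an affine function $z_F$ such that

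$$F\subset c_F+\sigma K,\qquad z_F=\omega(c_F,\cdot)+\text{const}. \tag{2.12}$$

The pieces of the next generation will be subsets of these, called their children. The children $F'$ of $F$ will have three properties:

(i) $\|y-x\|\ge3\sigma$ if $x$ and $y$ lie in different children of $F$;

(ii) $|z_{F'}-z_F|\le\sigma^2$ on $F'$;

(iii) $\sum_{F'}|F'|\ge(1-33\varepsilon)|F|$.

Start with one closed ball $F^0\subset K$, with $c_{F^0}=0$ and $z_{F^0}=0$. Given $F$ of generation $\nu$, put $K'=\frac\sigma2K$ and $D'=\frac\sigma2D$. Choose $c_1,c_2,\dots$ independently and uniformly in a cube containing $F-(K'+D')$. Choose $U$ uniformly in $[0,1]$, independently of these points. For $i\ge1$ and $l\in\mathbb Z$, define

$$F_i=\big(F\cap(c_i+K')\big)\setminus\bigcup_{j<i}(c_j+K'+D'),$$

$$F_{il}=\{x\in F_i\mid l\le\sigma^{-2}\omega(c_i-c_F,x)+U\le l+1-9\varepsilon\}.$$

Attach to $F_{il}$ the point $c_i$ and the function

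$$z_F+\omega(c_i-c_F,\cdot)+\sigma^2(U-l).$$

Then (2.12) holds in the new generation, and so does (ii).

If $x\in F_j$ and $y\in F_i$ with $j<i$, then $y-x\notin D'$, that is, $\|y-x\|\ge3\sigma$. If $x\in F_{il}$ and $y\in F_{il'}$ with $l\ne l'$, then

$$|\omega(c_i-c_F,y-x)|\ge9\varepsilon\sigma^2,\qquad\|c_i-c_F\|_*\le\|x-c_F\|_*+\|x-c_i\|_*\le3\varepsilon\sigma .$$

So (2.10) again gives $\|y-x\|\ge3\sigma$. This proves (i).

Fix $x\in F$. Almost surely there is a first index $i$ with $x\in c_i+K'+D'$, and for this index $x\in c_i+K'$ with probability $|K|/|K+D|$. Hence $x$ belongs to some $F_{il}$ with probability at least

$$e^{-24\varepsilon}(1-9\varepsilon)>1-33\varepsilon .$$

By Fubini's theorem, some choice of the $c_i$ and $U$ gives $\sum|F_{il}|>(1-33\varepsilon)|F|$. By inner regularity we can select compact subsets of positive measure from finitely many of the $F_{il}$, one from each, so that (iii) holds. These are the children of $F$.

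Let $S$ be the compact set of points which belong to a piece of every generation. For $x\in S$, let $z(x)$ be the limit of $z_F(x)$ along the pieces containing $x$. By (ii) the limit exists, and $|z-z_F|\le\frac43\sigma^2$ on $S\cap F$ for $F$ of generation $\nu$.

Two distinct points $x,y\in S$ have a last common piece $F$, say of generation $\nu$. We have

$$z_F(y)-z_F(x)-\omega(x,y)=\omega(c_F-x,y-x).$$

By (2.10)–(2.12) and (i), therefore,

$$|z(y)-z(x)-\omega(x,y)|\le\tfrac83\sigma^2+2\varepsilon\sigma\|y-x\|\le\Big(\frac8{27}+\frac{2\varepsilon}3\Big)\|y-x\|^2 .$$

This implies (2.4).

To estimate $\dim S$, give $F^0$ mass $1$, and divide the mass of each piece among its children in proportion to their volumes. This defines a probability measure $\mu$ on $S$. By (iii), every piece of generation $\nu$ satisfies

$$\mu(F)\le(1-33\varepsilon)^{-\nu}|F|/|F^0| .$$

The pieces of generation $\nu$ which meet a given ball of radius $2^{-\nu}$ are disjoint, and they lie in the concentric ball of radius $(1+\operatorname{diam}K)2^{-\nu}$. The given ball thus has mass at most a constant times $(1-33\varepsilon)^{-\nu}2^{-\nu n}$. By the mass distribution principle, and because $33\varepsilon\le\frac12$,

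$$\dim S\ge n+\log_2(1-33\varepsilon)\ge n-66\varepsilon .\qquad∎$$

To pass from matrices to nonlinear mappings we need sets on which cyclic monotonicity is stable. Call $S\subset\mathbb R^n$ *$\Delta$-ultrametric* if it carries an ultrametric $\varrho$ with

$$|x-y|\le\varrho(x,y)\le\Delta|x-y| .$$

This property passes to subsets, translates and dilates, with the same $\Delta$. Mendel and Naor [9] proved that, for $0<\tau<1$, every compact metric space $S$ has a closed subset of dimension at least $(1-\tau)\dim S$ which is bi-Lipschitz equivalent to an ultrametric space. For $S\subset\mathbb R^n$, that subset is $\Delta$-ultrametric for some $\Delta$.

PROPOSITION 4. *Let $S\subset\mathbb R^n$ be bounded and $\Delta$-ultrametric, and let $E:S\to\mathbb R^n$ be $\lambda$-Lipschitz. If $\eta\ge32\lambda\Delta^2$, then $E+\eta I$ is cyclically monotone on $S$.*

*Proof.* For each integer $j$, the closed $\varrho$-balls of radius $2^{-j}$ partition $S$. Choose a point in each ball, and let $p_j(x)$ be the point chosen in the ball containing $x$. Fix $j_0$ for which there is only one ball, and put

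$$q(x)=\sum_{j\ge j_0}\langle p_{j+1}(x)-p_j(x),Ep_j(x)\rangle .$$

The series converges, since $|p_{j+1}(x)-p_j(x)|\le2^{-j}$ and $E$ is bounded.

Given $x\ne y$, let $\nu$ be the largest integer with $\varrho(x,y)\le2^{-\nu}$. Then $p_j(x)=p_j(y)$ for $j\le\nu$. Thus $q(y)-q(x)-\langle y-x,Ex\rangle$ equals

$$\sum_{j\ge\nu}\langle p_{j+1}(y)-p_j(y),Ep_j(y)-Ex\rangle-\sum_{j\ge\nu}\langle p_{j+1}(x)-p_j(x),Ep_j(x)-Ex\rangle .$$

The $j$th term of either sum has absolute value at most $\lambda2^{-j-\nu}$. Therefore

$$|q(y)-q(x)-\langle y-x,Ex\rangle|\le4\lambda4^{-\nu}\le16\lambda\Delta^2|y-x|^2 .$$

The sum for $E$ over a cycle is consequently at least $-16\lambda\Delta^2\sum|x_{i+1}-x_i|^2$. The sum for $\eta I$ is $\frac\eta2\sum|x_{i+1}-x_i|^2$. ∎

**3. Proofs of Theorems A and B.** Write $H(t)=\max\{t,\sqrt t\}$. If a continuous mapping on an open set is cyclically monotone on $S$, it is so on the relative closure of $S$, which is a countable union of compact sets. Hence only compact sets need be considered in the definition of $d$.

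*Proof of Theorem* A. Suppose first that $T$ is a positive matrix $A$, acting on all of $\mathbb R^n$. If $A$ is symmetric, then $d(A)=n$ and there is nothing to prove. Otherwise apply Propositions 1 and 2 to the form (2.1). The matrix $I+A$ is invertible, $k<1$, and $\kappa\ge\Theta/2$. Hence

$$n-d(A)\ge\max\Big\{\frac\Theta2,\frac{\sqrt\Theta}{3\sqrt{2\pi}}\Big\}\ge\tfrac19H(\Theta). \tag{3.1}$$

For the other inequality use the form (2.2). If matrices are cyclically monotone on certain compact sets, their direct sum is cyclically monotone on the product. The dimension of the product is at least the sum of the dimensions. In the factor $\mathbb R^{n-2m}$ we take a cube, which loses no dimension.

Let $t_0=10^{-4}$. If a group of complex coordinates has angles with sum $t\le t_0$, then Proposition 3 applies to that group and gives a set of codimension at most $100\sqrt t\le1$. This settles the case $\Theta\le t_0$.

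If $\Theta>t_0$, treat each coordinate with $\theta_j>t_0/2$ as a group by itself. In it take a real segment, on which (2.4) holds with $z=0$. Divide the other coordinates into groups with angle sums in $(t_0/2,t_0]$, together with at most one group of smaller sum. Each group loses at most one dimension, and there are at most $2\Theta/t_0+1\le3\Theta/t_0$ groups. In every case we have found a compact set $S$ on which $A$ is cyclically monotone, with

$$n-\dim S\le C\,H(\Theta(A)),\qquad C=3/t_0 . \tag{3.2}$$

Now let $T$ be general, and suppose that it is cyclically monotone on a compact set $S$ of positive dimension. Given $0<\tau<1$, choose a compact $\Delta$-ultrametric set $S'\subset S$ with $\dim S'\ge(1-\tau)\dim S$. By compactness there is a point $x_0\in S'$ every neighborhood of which meets $S'$ in a set of dimension $\dim S'$.

Let $A=T'(x_0)$ and $\eta>0$. On a small ball $V$ about $x_0$, the Lipschitz constant of $A-T$ is at most $\eta/(32\Delta^2)$. By Proposition 4,

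$$A+\eta I=T+(A-T+\eta I)$$

is cyclically monotone on $S'\cap V$. So (3.1) gives

$$(1-\tau)\dim S\le n-\tfrac19H(\Theta(A+\eta I)).$$

Let $\eta\downarrow0$, use $\Theta(A)\ge\Theta$, and then let $\tau\downarrow0$. This yields the first inequality of the theorem.

For the second, fix any $x_0\in\Omega$ and let $A=T'(x_0)$. Take $\eta>0$ so small that $A-\eta I$ is positive. By (3.2) and [9], this matrix is cyclically monotone on a compact $\Delta$-ultrametric set $S'$ with

$$\dim S'\ge(1-\tau)\big(n-C\,H(\Theta(A-\eta I))\big).$$

Being linear, it is also cyclically monotone on $x_0+tS'$ for every $t>0$. For small $t$ this set lies in $\Omega$, and Proposition 4 applies on it to $E=T-A$. Hence

$$T=(A-\eta I)+(E+\eta I)$$

is cyclically monotone on it, so that $d(T)\ge\dim S'$. Letting $\tau$ and $\eta$ tend to $0$ gives $n-d(T)\le C\,H(\Theta(T'(x_0)))$. It remains to take the infimum over $x_0$. ∎

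*Proof of Theorem* B. We may replace $R_\theta$ by its positive multiple $(\cot\theta)I+J$.

For the upper bound we use the following theorem of Mattila and Vuorinen [7]. There are absolute constants $\delta_0>0$ and $C_0$ with this property: if $0<\delta<\delta_0$, and a compact plane set $S$ is such that for all $x\in S$ and $r>0$ the points of $S$ within distance $r$ of $x$ lie within $\delta r$ of some line through $x$, then $\dim S\le1+C_0\delta^2$.

Let $R_\theta$ be cyclically monotone on a compact set $S$, and fix $x\in S$ and $r>0$. Among the points of $S$ within distance $r$ of $x$, let $y$ be a farthest one; we may suppose $y\ne x$. Let $w$ be any other such point. Applying (2.3) to the triangle $x,y,w$ in both orientations gives

$$|\omega(y-x,w-x)|\le\tfrac12\cot\theta\,\big(|y-x|^2+|w-y|^2+|w-x|^2\big)\le3\cot\theta\,|y-x|^2 .$$

So $w$ is within $3r\cot\theta$ of the line through $x$ and $y$. This proves the upper bound when $3\cot\theta<\delta_0$. For the remaining angles it follows from $d(R_\theta)\le2$, after enlarging $C$.

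For the lower bound we use a Koch curve. Put

$$\alpha=\tfrac14\left(\tfrac\pi2-\theta\right),\qquad r=\frac1{2\cos\alpha},\qquad a=re^{i\alpha},$$

so that $a+\bar a=1$. Define similarities of $\mathbb C$ by $f_0(x)=a\bar x$ and $f_1(x)=a+\bar a\bar x$. Let $Q$ be the triangle with vertices $0,a,1$. The triangles $f_0(Q)$ and $f_1(Q)$ have vertices $0,r^2,a$ and $a,1-r^2,1$. They lie in $Q$ and meet only at $a$. By Moran's theorem [11], the self-similar set $S=f_0(S)\cup f_1(S)$ has

$$\dim S=\frac{\log2}{\log(2\cos\alpha)}\ge1-\log_2\cos\alpha\ge1+\frac{\alpha^2}2=1+\tfrac1{32}\left(\tfrac\pi2-\theta\right)^2 .$$

Let $V_0$ be the list $(0,1)$. Let $V_{\nu+1}$ be the list $f_0(V_\nu)$ followed by $f_1(V_\nu)$, with the common point $a$ written once. For $V_\nu=(p_0,\dots,p_N)$ and $i\le j$, put

$$\zeta(i,j)=\sum_{l=i}^{j-1}\omega(p_l,p_{l+1})-\omega(p_i,p_j).$$

This is twice the signed area of the closed polygon $p_i,\dots,p_j,p_i$. We claim that

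$$|\zeta(i,j)|\le\tfrac12\cot\theta\,|p_j-p_i|^2 . \tag{3.3}$$

The claim is trivial for $\nu=0$, and it is invariant under similarities. In the inductive step we therefore need only consider $i<l<j$, where $p_l=a$ is the middle point of the list. Put $e=a-p_i$ and $e'=p_j-a$. Then

$$\zeta(i,j)=\zeta(i,l)+\zeta(l,j)+\omega(e,e').$$

Since $p_i\in f_0(Q)$, the vector $e$ is a nonnegative combination of $a$ and $a-r^2=a^2$. Similarly, $e'$ is a nonnegative combination of $\bar a$ and $\bar a^2$. The angle between $e$ and $e'$ is thus at most $4\alpha=\frac\pi2-\theta$, whence $|\omega(e,e')|\le\cot\theta\,\langle e,e'\rangle$. The induction hypothesis now gives

$$|\zeta(i,j)|\le\tfrac12\cot\theta\,\big(|e|^2+|e'|^2+2\langle e,e'\rangle\big),$$

which is (3.3).

By (3.3), condition (2.4) holds on $V_\nu$ with $z(p_j)=\sum_{l<j}\omega(p_l,p_{l+1})$. The sets $V_\nu$ increase, and their union is dense in $S$. Hence $R_\theta$ is cyclically monotone on $S$. ∎

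REMARK. Let $u$ be a function on $\mathbb R^{2m}$ with $\Lambda$-Lipschitz gradient, where $\Lambda>1$. The set $\{x\mid\nabla u(x)=Jx\}$ is the projection of the characteristic set of the graph of $u$ in the Heisenberg group with contact form $dz-\langle Jx,dx\rangle$. Take all the angles equal to $2\arctan(1/\Lambda)$. Proposition 2, applied to $u/\Lambda$, bounds the Euclidean codimension of this set from below. Proposition 1 and (3.2) supply functions for which the bound is attained up to a constant factor. Thus the infimum of the codimension over all such $u$ is comparable, with absolute constants, to

$$\max\big\{m/\Lambda,\ \sqrt{m/\Lambda}\,\big\}.$$

The numerical constants in this paper have not been optimized, and the exact value of $d(R_\theta)$ for $0<\theta<\pi/2$ is not determined here.
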